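# Pinning Down Projection Heads in Contrastive Learning: Exact Minimizers of the SimCLR Loss

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the linear projection head that minimizes the SimCLR loss on a two-component Gaussian mixture, and its effect on downstream classification. Gui, Ma and Zhong (2023) proved a phase transition for a linearized surrogate of this loss. They also proved that the asymptotic test error is monotone along a postulated one-parameter family of projectors. We strengthen both results and connect them.

First, we analyze the original loss, with cosine similarity and any batch size and number of views. Suppose the dimension and the signal strength exceed a constant. Below a critical temperature, the global minimizer is unique up to scale and rotation, and it lies exactly in the one-parameter family. Above that temperature, it is exponentially close to rank one. The transition persists with $N$ unlabeled samples in dimension $p$ whenever $N/p\to\infty$.

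Second, we prove monotonicity of the test error for individual training sets of any size and dimension. Together, the two results locate the temperature at which the trained projector stops hurting the downstream classifier and starts helping it. In high dimension this temperature is far below the critical one.

## 1 Introduction

SimCLR (Chen et al., 2020) trains an encoder followed by a small projection head, or projector. The contrastive loss is computed after the projector, but downstream classifiers are usually fitted before it. The choice affects their accuracy even when the projector is linear.

### 1.1 Expansion and shrinkage

Gui, Ma and Zhong (2023), henceforth GMZ, explain this in a model where the encoder outputs a Gaussian mixture with means $\pm\mu$. Their explanation rests on two theorems.

Their Theorem 4.3 gives a phase transition in how strongly the optimal projector weights $\mu$. It concerns a surrogate loss, obtained by making the batch infinite, moving the logarithm outside the expectation, replacing the cosine by a population normalization, and then linearizing. Agreement with the original loss is supported by simulation. Below the transition, the surrogate determines just one scalar function of the projector.

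Their Theorem 5.2 concerns the projectors
$$W_\eta=I_p+\eta\,\mu\mu^\top/\|\mu\|^2,\qquad \eta>-1. \tag{1}$$
It shows that the limiting test error of the max-margin classifier decreases in $\eta$, when sample size and dimension grow proportionally and $\|\mu\|$ and $\eta$ are fixed. The family (1) is a modeling assumption there.

Two questions remain.

**Q1:** *Which projector minimizes the SimCLR loss itself?*

**Q2:** *At which temperatures does that projector help the downstream classifier?*

### 1.2 Our contributions

1. We prove the phase transition for the original, nonconvex SimCLR loss, uniformly in the batch size and the number of views (Theorem 3.2). Below the transition the minimizer is exactly of the form (1), and $\eta$ increases strictly with the temperature.
2. We show that nonlinear heads lower the loss only negligibly, and that the transition survives with finitely many unlabeled samples. We also minimize the modified loss of GMZ without linearizing it, for every dimension and signal strength (Section 3.3).
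3. We prove monotonicity of the test error sample by sample, for a class of classifiers that includes the max-margin one (Theorem 4.1). This answers Q2 below the transition (Corollary 4.2).

### 1.3 Paper organization

Section 2 describes the model. Section 3 treats the minimizer and Section 4 its downstream effect. Section 5 discusses scope and related work. All proofs are in the appendices.

### 1.4 Notations

We write $\rho=\|\mu\|^2>0$, $\bar\mu=\mu/\|\mu\|$, $P_\mu=\bar\mu\bar\mu^\top$ and $P_\mu^\perp=I_p-P_\mu$, with $p\ge2$. The standard normal distribution function is $\Phi$. For an augmentation strength $\sigma_{\rm aug}>0$, put
$$s=1+\sigma_{\rm aug}^2,\qquad r=\frac1s,\qquad \gamma_0=\frac12\log(1+2\sigma_{\rm aug}^2),\qquad \zeta=\frac1p+\frac1\rho .$$
Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\sigma_{\rm aug}$ and on a number $\varepsilon\in(0,1)$ such that the temperature lies in $[\varepsilon,1/\varepsilon]$.

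## 2 Feature-level model

### 2.1 Model setup

We use the data model of GMZ. A feature has a uniform label $y\in\{\pm1\}$ and law $x\mid y\sim\mathcal N(y\mu,I_p)$. Given $x$, its views are independent draws from $\mathcal N(x,\sigma_{\rm aug}^2I_p)$.

A batch consists of $B\ge2$ independent features with $K\ge2$ views each. Fix one view $h_0$, the anchor. Let $\mathrm{Pos}$ index the other $K-1$ views of the same feature, and let $\mathrm{Neg}$ index the remaining $K(B-1)$ views. For a vector $\kappa$ of similarities to the anchor and a temperature $\tau>0$, define
$$\ell(\kappa)=-\frac{1}{\tau(K-1)}\sum_{b\in\mathrm{Pos}}\kappa_b+\log\sum_{b\in\mathrm{Pos}\cup\mathrm{Neg}}e^{\kappa_b/\tau}.$$
The loss of a nonzero projector $W\in\mathbb R^{p\times p}$ is
$$\mathcal L(W)=\mathbb E\,\ell(\kappa),\qquad \kappa_b=\frac{\langle Wh_0,Wh_b\rangle}{\|Wh_0\|\,\|Wh_b\|}. \tag{2}$$
Up to the factor $BK(K-1)$, this is the expected SimCLR loss of the batch.

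### 2.2 The surrogate prediction

Define the *signal share* and the *expansion measure* by
$$q(W)=\frac{\|W\mu\|^2}{s\|W\|_{\rm F}^2+\|W\mu\|^2},\qquad T(W)=\frac{\|W\bar\mu\|^2}{\|W\|_{\rm F}^2}.$$
In this notation, Theorem 4.3 of GMZ says that the minimizers of their surrogate are the matrices with
$$q(W)=\min\{\gamma_0\tau,\ \rho/(\rho+s)\}. \tag{3}$$
They call the first branch the shrinkage regime. The second branch, where $T(W)=1$, is their expansion regime.

## 3 The SimCLR loss selects a one-parameter projector

### 3.1 A scalar loss

Let $\chi_2,\dots,\chi_B$ be independent uniform signs, and set
$$\Lambda(q)=\mathbb E\log\Big(K-1+K\sum_{j=2}^B e^{(q\chi_j-r-(1-r)q)/\tau}\Big),\qquad q\in\mathbb R .$$

**Proposition 3.1.** *The function $\Lambda$ is strictly convex and has a unique minimizer $q^*=q^*(\tau)$, which is smooth in $\tau$. The ratio $q^*(\tau)/\tau$ is nondecreasing in $\tau$ and at least $\gamma_0$. It tends to $\gamma_0$ as $B\to\infty$.*

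The proof is in Appendix A.1.

We can therefore define a *critical temperature* $\tau^*$ and a *neutral temperature* $\tau_0<\tau^*$ by
$$q^*(\tau^*)=1,\qquad q^*(\tau_0)=\frac{\rho}{\rho+sp}.$$
As $B\to\infty$,
$$\tau^*\to\frac{2}{\log(1+2\sigma_{\rm aug}^2)},\qquad \tau_0\to\frac{\rho}{\rho+sp}\cdot\frac{2}{\log(1+2\sigma_{\rm aug}^2)} .$$

### 3.2 Exact minimizer and phase transition

**Theorem 3.2 (phase transition for the SimCLR loss).** *There are constants $C_0$ and $C$, depending only on $\sigma_{\rm aug}$ and $\varepsilon$, such that the following holds for all $B,K\ge2$, $\tau\in[\varepsilon,1/\varepsilon]$ and $\rho\ge C_0$.*

1. *(full-rank phase) Let $\tau\le(1-\varepsilon)\tau^*$ and $p\ge C_0$. There is a unique $\eta^*>-1$ such that the global minimizers of $\mathcal L$ are exactly the matrices*
$$W^*=aUW_{\eta^*},\qquad a>0,\quad U\text{ orthogonal}.$$
*They satisfy $0\le\mathcal L(W^*)-\Lambda(q^*)\le C\zeta$ and*
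$$|q(W^*)-q^*|\le C\zeta,\qquad \Big|(1+\eta^*)^2\,\frac{\rho(1-q^*)}{s\,p\,q^*}-1\Big|\le C\zeta .$$
*On this range of temperatures, $\eta^*$ is continuous and strictly increasing in $\tau$. It is negative if $\tau<\tau_0-C\zeta$ and positive if $\tau>\tau_0+C\zeta$.*

2. *(collapsed phase) Let $\tau\ge(1+\varepsilon)\tau^*$, with $p$ arbitrary. Every global minimizer $W^*$, with singular values $\sigma_1\ge\dots\ge\sigma_p$, satisfies*
$$\sum_{j\ge2}\sigma_j^2\le C\rho\,e^{-\rho/(2s)}\|W^*\|_{\rm F}^2,\qquad T(W^*)\ge1-\frac C\rho .$$

The proof is in Appendices A.3 and A.4.

**Comparison with the surrogate.** For large batches the theorem confirms (3) for the original loss. For finite batches it supplies the corrected curve $q^*(\tau)$. It also determines the whole projector, whereas the first branch of (3) leaves all but one degree of freedom open.

**Two meanings of shrinkage.** The range $\tau<\tau^*$ corresponds to the shrinkage regime of GMZ. However, the signal is shrunk relative to the other directions, meaning $\eta^*<0$, only below about $\tau_0$. If $\rho\ge C_0$ is fixed and $p\to\infty$, then $\eta^*\asymp\sqrt p$ at every temperature covered by part 1. This is the scaling of their downstream theorem, so in that scaling the optimal projector expands the signal even below the transition.

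### 3.3 Extensions

**Nonlinear projectors.** Let $f$ be any measurable map from $\mathbb R^p$ to a Euclidean unit sphere, and define $\mathcal L(f)$ by (2) with $\kappa_b=\langle f(h_0),f(h_b)\rangle$. Set
$$Q(f)=\mathbb E\big\|\mathbb E[f(h_0)\mid y_0]\big\|^2,$$
where $y_0$ is the label of the anchor. Let $\nu(f)$ be the mean squared error of the best affine approximation of $f(h_0)$ in terms of $h_0$, fitted separately in each class.

**Proposition 3.3.** *For all parameters and all such $f$,*
$$\mathcal L(f)\ge\Lambda(Q(f))+\frac{r(1-r)e^{-2/\tau}}{2\tau}\,\nu(f).$$

The proof is in Appendix A.2. Consequently, in the full-rank phase, no head of any depth or width improves on $W^*$ by more than $C\zeta$.

**Finite-sample regime.** Given $N$ independent unlabeled features, let $\mathcal L_N(W)$ be the average of $\ell$ over batches drawn from them without replacement and over fresh views. GMZ left the rigorous finite-sample analysis open, even for their modified loss.

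**Theorem 3.4.** *Fix $\sigma_{\rm aug},\tau,B,K$. There is a constant $C'$ depending only on these such that, for all $\mu$ and all $N\ge Bp$,*
$$\mathbb E\sup_{W\ne0}|\mathcal L_N(W)-\mathcal L(W)|\le C'(p/N)^{1/6}.$$
*If $p$, $\rho$ and $N/p$ tend to infinity, then any minimizer $\widehat W$ of $\mathcal L_N$ satisfies $q(\widehat W)\to\min\{q^*,1\}$ in probability.*

The proof is in Appendix A.5. Thus $N\gg p$ suffices, although the projector has $p^2$ parameters.

**Weak signals and low dimensions.** Before linearization, the modified population loss of GMZ is
$$\mathcal L^{\rm mod}(W)=\frac{\sigma_{\rm aug}^2}{\tau}\operatorname{tr}M+\log\mathbb E\,e^{-(h-h^-)^\top M(h-h^-)/(2\tau)},\qquad M=\frac{W^\top W}{\mathbb E\|Wh\|^2},$$
where $h$ and $h^-$ are views of independent features. Their Proposition 4.4 approximates the signal share of its minimizer. We can find the minimizer itself, with no condition on $p$ or $\rho$. Put
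$$\Psi(\theta)=\frac{2\theta^2}{1+e^{r\rho(1-\theta)}},\qquad \theta_k=\frac{\tau(k+r\rho)}{2+\tau(k+r\rho)} .$$

**Proposition 3.5.** *For all $p\ge2$ and $\rho,\tau,\sigma_{\rm aug}>0$, the minimizer of $\mathcal L^{\rm mod}$ is unique up to scale and left multiplication by an orthogonal matrix. It equals $P_\mu$ if $\Psi(\theta_1)\ge r+(1-\theta_1)/(r\rho)$. Otherwise it equals $W_\eta$ for some $\eta>-1$, and $\eta$ has the sign of $1-r-\theta_p+\Psi(\theta_p)$.*

The proof is in Appendix A.6.

## 4 Effect of the optimal projector on generalization

### 4.1 Monotonicity for each training set

Since $\eta^*$ may diverge with $p$, a limit theorem for fixed $\eta$ does not cover the optimal projector. We use a deterministic statement instead.

Let $(x_i,y_i)_{i\le n}$ be labeled features, and let $X$ have rows $y_ix_i^\top$. Given a closed convex set $\mathcal C\subset\mathbb R^n$ with $0\notin\mathcal C$, define
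$$\widehat\beta_\eta=\operatorname{argmin}\{\|\beta\|:\ XW_\eta\beta\in\mathcal C\}. \tag{4}$$
Feasibility does not depend on $\eta$. The choice $\mathcal C=[1,\infty)^n$ gives the max-margin classifier. The choice
$$\mathcal C=\Big\{v:\ \frac1n\sum_i\log(1+e^{-v_i})\le t\Big\},\qquad 0<t<\log2,$$
gives ridge logistic regression indexed by its training loss, which also applies to nonseparable data.

On a fresh sample from the mixture, the classifier has error
$$\mathrm{Err}(\eta)=\Phi\Big(-\frac{\langle\mu,W_\eta\widehat\beta_\eta\rangle}{\|W_\eta\widehat\beta_\eta\|}\Big).$$
Replacing $W_\eta$ by $aUW_\eta$ gives the same classifier on the features, and $\mathrm{Err}(0)$ is the error without a projector.

**Theorem 4.1 (sample-wise monotonicity).** *Let $n\ge1$ and $p\ge2$. Parts 1 and 2 hold for every training set for which (4) is feasible.*

1. *(orientation) The sign of $\frac12-\mathrm{Err}(\eta)$ does not depend on $\eta$.*
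2. *(monotonicity) If $\mathrm{Err}(0)<\frac12$, then $\mathrm{Err}$ is nonincreasing on $(-1,\infty)$. It is strictly decreasing if, in addition, $\mu\notin\operatorname{span}\{x_1,\dots,x_n\}$.*
3. *(exceptional samples) Suppose the training set is drawn i.i.d. from the mixture. Suppose also that $\mathcal C$ is closed under permuting coordinates and under increasing them. Then, with universal constants $c,C$,*
$$\mathbb P\big((4)\text{ is feasible and }\mathrm{Err}(0)\ge\tfrac12\big)\le\min\Big\{\Phi(-\sqrt\rho),\ \Phi\Big(-c\sqrt{\rho\min\{n,\ p/\log(2n)\}}\Big)+Ce^{-cp}\Big\}.$$

The proof is in Appendix B.1.

When $\rho$ is fixed and $n\asymp p\to\infty$, the bound in part 3 vanishes. The monotonicity that GMZ proved for the limiting error therefore holds for the finite-sample error curve, for all $\eta$ simultaneously, with probability tending to one.

### 4.2 From temperature to test error

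**Corollary 4.2.** *Assume the setting of Theorem 3.2(1), with labeled data drawn i.i.d. from the mixture.*

1. *Suppose (4) is feasible and $\mathrm{Err}(0)<\frac12$. Then $\mathrm{Err}(\eta^*)$ is nonincreasing in $\tau$, and*
$$\mathrm{Err}(\eta^*)\ge\mathrm{Err}(0)\ \text{ if }\tau<\tau_0-C\zeta,\qquad \mathrm{Err}(\eta^*)\le\mathrm{Err}(0)\ \text{ if }\tau>\tau_0+C\zeta .$$
*For $n<p$, all these comparisons are almost surely strict.*

2. *Use the max-margin classifier. Let $p,\rho\to\infty$ with $\rho/p\to\alpha\in[0,\infty)$, keeping $n$ and all other parameters fixed. Then, in probability,*
$$-\frac2\rho\log\mathrm{Err}(0)\to\frac{n\alpha}{1+n\alpha},\qquad -\frac2\rho\log\mathrm{Err}(\eta^*)\to\Big(1+\frac\alpha n\Big(\frac{1-q^*}{s\,q^*}\Big)^2\Big)^{-1}.$$
*If $\rho^2/p\to0$, then $\mathrm{Err}(0)\to\frac12$ while $\mathrm{Err}(\eta^*)\to0$.*

The proof is in Appendix B.2.

For $\alpha>sq^*/(1-q^*)$, removing the projector reduces the error by a factor exponential in $p$. For $\alpha=0$, the projected features attain the Bayes error exponent with a single label.

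## 5 Discussion and related work

### 5.1 Scope

As in GMZ, the encoder is frozen and its output is a Gaussian mixture. For the cosine loss we need $\rho\ge C_0$, and also $p\ge C_0$ in the full-rank phase. We have not computed $C_0$.

Exact membership in the family (1) is proved for the population loss below $\tau^*$. Above $\tau^*$ we prove approximate collapse. At $\tau^*$, and for finite $N$, we determine only the limiting signal share. We do not treat the inhomogeneous augmentations of GMZ's Section 6.

### 5.2 Related work

**Projection heads.** Later explanations of the projector use layer-wise feature weighting (Xue et al., 2024), an information bottleneck (Ouyang et al., 2025), or the metric induced by the head (Chaudhry, 2026). Bansal et al. (2025) show that linear InfoNCE with unnormalized inner products selects directions in the Fisher subspace of a Gaussian mixture. Torralba and Weiss (2026) find the optimal last layer for a Gaussian form of the loss under population normalization. To our knowledge, the minimizer of the finite-batch cosine loss on this mixture had not been determined.

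**Minimizers of contrastive losses.** The split into alignment and uniformity is due to Wang and Isola (2020). One-parameter configurations and collapse thresholds appear for supervised losses with free embeddings in Chen et al. (2022) and Lee et al. (2025).

Proposition 3.3 combines two known tools. One is a Jensen step of the kind used by Saunshi et al. (2019). The other is the Hermite form of Gebelein's maximal-correlation inequality, and related alignment bounds appear in Betser et al. (2026) and Klindt et al. (2026). Our main additional steps are the localization of all minimizers (Lemma A.3) and the strong convexity of the cosine loss near them (Lemma A.2). Rademacher bounds for other contrastive settings are given by Lei et al. (2023).

**Max-margin classifiers.** Exact asymptotic errors were derived by Montanari et al. (2019), Deng et al. (2022) and GMZ. We do not rederive these formulas. The exchange argument in Theorem 4.1(2) is the classical one for penalty methods (Fiacco and McCormick, 1968).

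## A Proofs for Section 3

Write each view as $h_a=y_a(\mu+\sqrt s\,g_a)$, where $y_a$ is the label of its feature. The $g_a$ are centered, jointly Gaussian and independent of the labels, with $\mathbb E g_ag_b^\top=R_{ab}I_p$. Here $R_{aa}=1$, $R_{ab}=r$ for distinct views of one feature, and $R_{ab}=0$ otherwise. Put $\chi_b=y_0y_b$ and $J=BK-1$, and note that $|\mathrm{Neg}|\ge J/2$.

Let $w_b=e^{\kappa_b/\tau}/\sum_{b'}e^{\kappa_{b'}/\tau}$ be the softmax weights. If all $|\kappa_b|\le k$, then $e^{-2k/\tau}\le Jw_b\le e^{2k/\tau}$. If a vector $v$ has a constant value $v_+$ on $\mathrm{Pos}$, then
$$D\ell(\kappa)[v]=\frac1\tau\sum_{b\in\mathrm{Neg}}w_b(v_b-v_+). \tag{5}$$

We use Gaussian hypercontractivity (Janson, 1997, Chapter 5) in the following form: for polynomials of degree at most two in Gaussian variables, the $L^1$, $L^2$ and $L^6$ norms agree up to universal constants.

### A.1 Proof of Proposition 3.1

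**Step 1: curvature.** Let $\kappa(q)$ equal $\kappa_+(q):=r+(1-r)q$ on $\mathrm{Pos}$ and $q\chi_b$ on $\mathrm{Neg}$. Then $\Lambda(q)=\mathbb E\ell(\kappa(q))$. With $d=\kappa'(q)$,
$$\Lambda''(q)=\frac1{2\tau^2}\,\mathbb E\sum_{b,b'}w_bw_{b'}(d_b-d_{b'})^2 .$$
If $b$ and $b'$ belong to different features, then $\mathbb E(d_b-d_{b'})^2\ge1$. Such pairs form a fraction at least $1-K/J\ge1/3$ of all pairs. Hence $\Lambda''>0$ everywhere, and
$$\Lambda''\ge c\quad\text{on }[0,2]. \tag{6}$$

**Step 2: dependence on $\tau$.** Put $\gamma=q/\tau$ and $z=\frac K{K-1}e^{-r/\tau}$. Let $m\sim\mathrm{Bin}(B-1,\frac12)$ and
$$S_m(\gamma)=me^{r\gamma}+(B-1-m)e^{-(2-r)\gamma}.$$
Then $\Lambda=\log(K-1)+\mathbb E\log(1+zS_m)$. For every $z>0$, this expression has positive second derivative in $\gamma$ and tends to infinity at both ends. Its minimizer $\gamma(z)$ is the root of
$$H(\gamma,z)=\mathbb E\frac{S_m'}{1+zS_m}.$$
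We have $\partial_\gamma H>0$ for all $z\ge0$, so $\gamma(z)$ is smooth on $[0,\infty)$. At $z=0$ the root satisfies $e^{2\gamma}=(2-r)/r$, which gives $\gamma(0)=\gamma_0$.

At a root with $\gamma>0$, both $S_m$ and $S'_m$ increase with $m$. So there is a number $k$ such that $\big(\frac{S_m}{1+zS_m}-k\big)S'_m\ge0$ for all $m$. Since $H=0$,
$$\partial_zH=-\mathbb E\Big[\Big(\frac{S_m}{1+zS_m}-k\Big)\frac{S'_m}{1+zS_m}\Big]\le0 .$$
Thus $\gamma(z)$ is nondecreasing while it is positive, and hence for all $z$. Finally, $z$ increases with $\tau$.

**Step 3: large batches.** By the law of large numbers and bounded convergence,
$$\Lambda(q)-\log(K(B-1))\to\log\cosh(q/\tau)-\kappa_+(q)/\tau .$$
The limit has the unique minimizer $\gamma_0\tau$. By convexity, $q^*$ converges to it. ∎

We record the consequences used below. We have $dq^*/d\tau\ge\gamma_0$. In the full-rank phase, $\varepsilon\gamma_0\le q^*\le\tau/\tau^*\le1-\varepsilon$. In the collapsed phase, $q^*\ge\tau/\tau^*\ge1+\varepsilon$.

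### A.2 Proof of Proposition 3.3

Put $u_\pm(g)=f(\pm(\mu+\sqrt s g))$ and $m_\pm=\mathbb Eu_\pm$. Then $Q=\frac12(\|m_+\|^2+\|m_-\|^2)$. The quantity $\nu$ is the squared $L^2$ norm of the Hermite components of $u_\pm$ of degree at least two, averaged over the two signs.

Condition on $(\chi_b)_b$. The label $y_0$ remains uniform. For $b\in\mathrm{Neg}$, the conditional mean of $\kappa_b$ is $Q$ if $\chi_b=1$, and it is $\langle m_+,m_-\rangle\ge-Q$ if $\chi_b=-1$.

For $b\in\mathrm{Pos}$, Mehler's formula weights the Hermite component of degree $k$ by $r^k$. The common conditional mean $A$ therefore satisfies
$$A\le Q+r(1-Q-\nu)+r^2\nu=\kappa_+(Q)-r(1-r)\nu .$$
Since $\ell$ is convex, Jensen's inequality gives
$$\mathcal L(f)\ge\mathbb E\log\Big(K-1+\sum_{b\in\mathrm{Neg}}e^{(Q\chi_b-A)/\tau}\Big).$$
As a function of $A\in[-1,1]$, the right side has derivative at most $-e^{-2/\tau}/(2\tau)$. At $A=\kappa_+(Q)$ it equals $\Lambda(Q)$. ∎

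### A.3 Proof of Theorem 3.2(1)

#### A.3.1 Preliminaries

The loss depends on $W$ only through $M=W^\top W$ and is invariant under scaling. We therefore minimize over the compact convex set
$$\mathcal M=\{M\succeq0:\ s\operatorname{tr}M+\mu^\top M\mu=1\}.$$
By bounded convergence, $\mathcal L$ is continuous on $\mathcal M$, so minimizers exist.

For symmetric $\Delta$, put
$$q(\Delta)=\mu^\top\Delta\mu,\qquad v(\Delta)=\|\Delta\mu\|^2+\|\Delta\|_{\rm F}^2 .$$
For $M\in\mathcal M$, $q(M)$ is the signal share of the corresponding projector, and $v(M)\le\|M\|_{\rm op}\le1$. Call $\Delta$ *tangent* if $s\operatorname{tr}\Delta+q(\Delta)=0$.

Define the Gram matrix $\Gamma(\Delta)_{ab}=h_a^\top\Delta h_b$ and its fluctuation
$$\Xi(\Delta)_{ab}=y_ay_b\big[\sqrt s\,\mu^\top\Delta(g_a+g_b)+s(g_a^\top\Delta g_b-R_{ab}\operatorname{tr}\Delta)\big],$$
which has mean zero given the labels. Let $\bar\Gamma(q)_{ab}=q\,y_ay_b+(1-q)R_{ab}$, with derivative $\bar\Gamma'$ in $q$. For $M\in\mathcal M$ and tangent $\Delta$,
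$$\Gamma(M)=\bar\Gamma(q(M))+\Xi(M),\qquad \Gamma(\Delta)=q(\Delta)\bar\Gamma'+\Xi(\Delta).$$

Set $\kappa_b(\Gamma)=\Gamma_{0b}/\sqrt{\Gamma_{00}\Gamma_{bb}}$ and $F(\Gamma)=\ell(\kappa(\Gamma))$. Then
$$\mathcal L(M)=\mathbb EF(\Gamma(M)),\qquad \Lambda(q)=\mathbb EF(\bar\Gamma(q)).$$
For a random matrix $Y$, let $|Y|_2$ be the largest conditional $L^2$ norm of an entry given the labels, over all entries and all labelings. Computing variances gives $|\Xi(\Delta)|_2^2\le Cv(\Delta)$.

For a constant $0<\delta\le\min\{\varepsilon/(28s),\ \varepsilon\gamma_0/2\}$, to be fixed in Lemma A.2, define the convex set
$$\mathcal M_\delta=\{M\in\mathcal M:\ \|M\|_{\rm op}\le\delta,\ |q(M)-q^*|\le\delta\}.$$

**Lemma A.1 (derivative bounds).** *Let $M,M'\in\mathcal M_\delta$ and $q\in[0,1]$, and let $\mathcal H$ be the convex hull of $\Gamma(M)$, $\Gamma(M')$ and $\bar\Gamma(q)$. Let $1\le k\le3$. Suppose that, given the labels, the entries of $Y_1,\dots,Y_k$ are polynomials of degree at most two in $(g_a)$. Then*
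$$\mathbb E\sup_{\Gamma\in\mathcal H}\big|D^kF(\Gamma)[Y_1,\dots,Y_k]\big|\le C\prod_{i\le k}|Y_i|_2 .$$
*The same bound holds for $\partial_\tau F$. The constant does not depend on $\delta$.*

*Proof.* We first control small norms. For $M\in\mathcal M_\delta$ we have $s\operatorname{tr}M\ge\varepsilon/2$, so $j:=\operatorname{tr}M/(2\delta)\ge7$. The Laplace transform of a noncentral Gaussian quadratic form is at most that of the central one. Using also concavity of the logarithm, for $t\ge0$,
$$\mathbb Ee^{-t\Gamma(M)_{aa}}\le\prod_i(1+2ts\lambda_i(M))^{-1/2}\le(1+2ts\delta)^{-j}\le(1+t\varepsilon/14)^{-7}.$$
The last step uses that $(1+x/j)^j$ increases with $j$. Integrating against $t^5\,dt/5!$ gives $\mathbb E\,\Gamma(M)_{aa}^{-6}\le C$. Hence
$$\vartheta_b=\sup_{\Gamma\in\mathcal H}\max\{1,\Gamma_{00}^{-1},\Gamma_{bb}^{-1}\}$$
satisfies $\mathbb E\vartheta_b^6\le C$, because the supremum is attained at one of the three generators of $\mathcal H$.

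Every $\Gamma\in\mathcal H$ is positive semidefinite, so $|\kappa_b|\le1$. Put
$$Y_{i,b}=|(Y_i)_{00}|+|(Y_i)_{0b}|+|(Y_i)_{bb}|.$$
The derivative of $\kappa_b$ in the directions $(Y_i)_{i\in S}$ is then bounded by $C\prod_{i\in S}\vartheta_bY_{i,b}$.

The first term of $\ell$ is a bounded multiple of an average. The derivatives of the second term are bounded multiples of joint cumulants under the weights $w_b$, and $w_b+|\partial_\tau w_b|\le C/J$.

By the chain rule, both quantities in the lemma are therefore dominated by a combination of products $\prod_{i\le k}\vartheta_{b_i}Y_{i,b_i}$, with deterministic nonnegative coefficients of total mass at most $C$. Each product has at most six factors. Hölder's inequality and hypercontractivity finish the proof. ∎

This domination is locally uniform in $\tau$. It justifies all differentiations under the expectation below and shows that the resulting derivatives are continuous.

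#### A.3.2 Convexity near the optimum

**Lemma A.2.** *If $\delta$ is a small enough constant, then for all $M\in\mathcal M_\delta$ and tangent $\Delta$,*
$$\mathbb ED^2F(\Gamma(M))[\Gamma(\Delta),\Gamma(\Delta)]\ge c\,\big(q(\Delta)^2+v(\Delta)\big).$$
*In particular, $\mathcal L$ is strictly convex on $\mathcal M_\delta$.*

*Proof.* We have $|\Gamma(M)-\bar\Gamma(q^*)|_2\le C\sqrt\delta$. By Lemma A.1 with $k=3$, replacing $\Gamma(M)$ by $\bar\Gamma(q^*)$ changes the left side by at most $C\sqrt\delta\,(q(\Delta)^2+v(\Delta))$. It is thus enough to prove the bound at $\bar\Gamma(q^*)$.

At that point $D^2F$ depends only on the labels, so the cross term between $\bar\Gamma'$ and $\Xi=\Xi(\Delta)$ has mean zero. By the chain rule and convexity of $\ell$, the left side is at least
$$\Lambda''(q^*)\,q(\Delta)^2+\mathbb E\,D\ell(\kappa(q^*))[\ddot\kappa], \tag{7}$$
where $\ddot\kappa_b=D^2\kappa_b[\Xi,\Xi]$. Since $\bar\Gamma(q^*)$ has unit diagonal,
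$$\ddot\kappa_b=-\Xi_{0b}(\Xi_{00}+\Xi_{bb})+\kappa_b\Big(\tfrac34\Xi_{00}^2+\tfrac34\Xi_{bb}^2+\tfrac12\Xi_{00}\Xi_{bb}\Big).$$

Put $v_1=s\|\Delta\mu\|^2$, $v_2=s^2\|\Delta\|_{\rm F}^2$ and $R=R_{0b}$. Given the labels, Wick's formula yields
$$\mathbb E\,\Xi_{00}^2=\mathbb E\,\Xi_{bb}^2=4v_1+2v_2,\qquad \mathbb E\,\Xi_{00}\Xi_{bb}=4Rv_1+2R^2v_2,$$
$$\mathbb E\,\Xi_{0b}\Xi_{00}=\mathbb E\,\Xi_{0b}\Xi_{bb}=\chi_b\big(2(1+R)v_1+2Rv_2\big).$$
Write $\kappa_+=\kappa_+(q^*)$. The conditional mean of $\ddot\kappa_b$ is then $\chi_bA_-$ on $\mathrm{Neg}$ and $A_+$ on $\mathrm{Pos}$, where
$$A_-=(6q^*-4)v_1+3q^*v_2,$$
$$A_+=\big((6+2r)\kappa_+-4(1+r)\big)v_1+\big((3+r^2)\kappa_+-4r\big)v_2 .$$

Let $\bar w=\mathbb E\sum_{\mathrm{Neg}}w_b\ge c$. By (5), the equation $\Lambda'(q^*)=0$ reads $\mathbb E\sum_{\mathrm{Neg}}w_b\chi_b=(1-r)\bar w$. Applying (5) again and using $(1-r)q^*=\kappa_+-r$, we obtain
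$$\mathbb E\,D\ell[\ddot\kappa]=\frac{\bar w}\tau\big((1-r)A_--A_+\big)=\frac{\bar w}{\tau}\Big(2r(1-\kappa_+)\,v_1+r(1-r\kappa_+)\,v_2\Big).$$
This is at least $c\,v(\Delta)$, because $1-\kappa_+\ge(1-r)\varepsilon$. Now combine (6) and (7). ∎

#### A.3.3 Localization of near-minimizers

**Lemma A.3.** *If $M\in\mathcal M$ and $\mathcal L(M)\le\Lambda(q^*)+t$ with $0<t\le c$, then $\|M\|_{\rm op}\le Ct^{1/2}$ and $|q(M)-q^*|\le Ct^{1/4}$.*

*Proof.* Let $z=M^{1/2}(\mu+\sqrt sg)$ with $g$ standard Gaussian, so that $\mathbb E\|z\|^2=1$. Write
$$u=z/\|z\|=m+Gg+u_{\ge2},$$
where $u_{\ge2}$ collects the Hermite components of degree at least two. The normalized linear head is odd, so $Q=\|m\|^2$ and $\nu=\mathbb E\|u_{\ge2}\|^2$. Proposition 3.3 and (6) give
$$(Q-q^*)^2+\nu\le Ct .$$

Consider the quadratic polynomial $Y=\|m+Gg\|^2-1$. Since $\|u\|=1$, Cauchy–Schwarz gives $\mathbb E|Y|\le2\sqrt\nu$. Also $\operatorname{Var}Y\ge2\|G^\top G\|_{\rm F}^2\ge2\|G\|_{\rm op}^4$. Hypercontractivity now yields $\|G\|_{\rm op}\le Ct^{1/4}$.

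Let $\omega$ be a top unit eigenvector of $M$, and put $u_\omega=\langle\omega,u\rangle$ and $\lambda=(s\|M\|_{\rm op})^{1/2}$. For small $t$,
$$\mathbb Eu_\omega^2\le Q+\|G\|_{\rm op}^2+\nu\le1-\varepsilon/2 .$$
In particular, the component of $z$ orthogonal to $\omega$ is not identically zero. Being Gaussian, it is nonzero almost surely. It does not depend on $\langle\omega,g\rangle$.

Gaussian integration by parts in $\langle\omega,g\rangle$, followed by Cauchy–Schwarz, gives
$$\|G\|_{\rm op}\ge\mathbb E[u_\omega\langle\omega,g\rangle]=\lambda\,\mathbb E\frac{1-u_\omega^2}{\|z\|}\ge\lambda\,\frac{(\mathbb E[1-u_\omega^2])^2}{\mathbb E\|z\|}\ge\frac{\lambda\varepsilon^2}4 .$$
This proves the first bound. The second follows from $|Q-q^*|\le C\sqrt t$ and
$$\big|\sqrt{q(M)}-\sqrt Q\big|\le\mathbb E\|z-u\|\le\mathbb E\big|\|z\|^2-1\big|\le C\sqrt{v(M)}\le Ct^{1/4}.\qquad∎$$

#### A.3.4 Completing the proof

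Fix $\delta$ as in Lemma A.2, and take $C_0$ large.

**Step 1: the symmetric segment.** The elements of $\mathcal M$ that commute with every orthogonal map fixing $\mu$ have the form
$$M_q=\frac q\rho P_\mu+\frac{1-q-sq/\rho}{s(p-1)}P_\mu^\perp .$$
For $|q-q^*|\le\delta$, the matrix $M_q$ is positive definite and lies in $\mathcal M_\delta$. Moreover $v(M_q)+v(\partial_qM_q)\le C\zeta$. Put $\phi(q)=\mathcal L(M_q)$. We claim that on this interval
$$|\phi-\Lambda|+|\phi'-\Lambda'|+|\partial_\tau\phi'-\partial_\tau\Lambda'|\le C\zeta . \tag{8}$$

Let $\Xi=\Xi(M_q)$ and $\Xi'=\Xi(\partial_qM_q)$. Then
$$\phi=\mathbb EF(\bar\Gamma(q)+\Xi),\qquad \phi'=\mathbb EDF(\bar\Gamma(q)+\Xi)[\bar\Gamma'+\Xi'].$$
Expand both around $\bar\Gamma(q)$. The terms free of $\Xi$ and $\Xi'$ give $\Lambda$ and $\Lambda'$. The terms linear in them have mean zero. By Lemma A.1, the remainders are at most $C(|\Xi|_2^2+|\Xi|_2|\Xi'|_2)\le C\zeta$. The same argument applies to $\partial_\tau F$, which proves (8).

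**Step 2: uniqueness and exact form.** By Proposition 3.3 and (8),
$$\Lambda(q^*)\le\min\mathcal L\le\Lambda(q^*)+C\zeta .$$
Lemma A.3 places every global minimizer in $\mathcal M_\delta$. By Lemma A.2 there is only one.

The loss is invariant under $M\mapsto OMO^\top$ for orthogonal $O$ with $O\mu=\mu$. The minimizer is therefore some $M_{\hat q}$, and Lemma A.3 gives $|\hat q-q^*|<\delta$. This matrix is proportional to $W_{\eta^*}^2$, where
$$(1+\eta^*)^2=\frac{s(p-1)\hat q}{\rho(1-\hat q)-s\hat q}. \tag{9}$$
The polar decomposition gives the stated set of minimizers.

**Step 3: location.** Since $\phi'(\hat q)=0$, (6) and (8) give $|\hat q-q^*|\le C\zeta$. Substituting in (9) gives the estimate for $\eta^*$.

The right side of (9) increases strictly with $\hat q$ and equals one at $\hat q=\rho/(\rho+sp)=q^*(\tau_0)$. Since $dq^*/d\tau\ge\gamma_0$, the sign of $\eta^*$ is that of $\tau-\tau_0$ whenever $|\tau-\tau_0|>C\zeta$.

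**Step 4: monotonicity.** Lemma A.2 gives $\phi''\ge c$. By the implicit function theorem, $\hat q$ is differentiable in $\tau$, with derivative $-\partial_\tau\phi'(\hat q)/\phi''(\hat q)$.

Differentiating $\Lambda'(q^*)=0$ gives
$$\partial_\tau\Lambda'(q^*)=-\Lambda''(q^*)\frac{dq^*}{d\tau}\le-c.$$
Also $|\partial_\tau\Lambda''|\le C$ on $[0,1]$, by Lemma A.1. With (8), it follows that $\partial_\tau\phi'(\hat q)\le-c+C\zeta<0$. So $\hat q$, and hence $\eta^*$, increases strictly. ∎

### A.4 Proof of Theorem 3.2(2)

**Lemma A.4.** *Let $W^\top W\in\mathcal M$, and suppose the normalized head has $1-Q\le t<\frac12$. Then there is a unit vector $\omega$ such that $w=W^\top\omega$ is nonzero and*
$$\Phi\Big(-\frac{\langle w,\mu\rangle}{\sqrt s\,\|w\|}\Big)\le t,\qquad s\big(\|W\|_{\rm F}^2-\|w\|^2\big)\le6t .$$

*Proof.* Let $z=W(\mu+\sqrt sg)$ and $u=z/\|z\|$, and let $\omega$ be the direction of $\mathbb Eu$. Then $\mathbb E(1-\langle\omega,u\rangle)=1-\sqrt Q\le t$. Markov's inequality gives $\mathbb P(\langle\omega,z\rangle\le0)\le t$, which proves that $w\ne0$ and the first bound.

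Let $z_\perp$ be the component of $z$ orthogonal to $\omega$. By Cauchy–Schwarz,
$$\mathbb E\|z_\perp\|\le\big(\mathbb E[1-\langle\omega,u\rangle^2]\big)^{1/2}\le\sqrt{2t}.$$
Every Gaussian vector $V$ satisfies $\mathbb E\|V\|^4\le3(\mathbb E\|V\|^2)^2$. By Hölder's inequality it then satisfies $\mathbb E\|V\|^2\le3(\mathbb E\|V\|)^2$. Therefore $s(\|W\|_{\rm F}^2-\|w\|^2)\le\mathbb E\|z_\perp\|^2\le6t$. ∎

Put $\pi_0=\Phi(-\sqrt{\rho/s})\le e^{-\rho/(2s)}$. For the projector $P_\mu$, each $\kappa_b$ equals $\chi_b$ except with probability at most $2\pi_0$. On $[-1,1]^J$ we have $\sum_b\sup|\partial_b\ell|\le C$. Hence, for every $\tau\in[\varepsilon,1/\varepsilon]$,
$$\mathcal L(P_\mu)\le\Lambda(1)+C\pi_0 . \tag{10}$$

In the collapsed phase $q^*\ge1+\varepsilon$, so (6) gives $\Lambda'\le-c$ on $[0,1]$. By Proposition 3.3 and (10), any minimizer has $1-Q\le C\pi_0$. Apply Lemma A.4 with $t=C\pi_0$. Since $\|W\|_{\rm F}^2\ge1/(s+\rho)$ and $\|w\|\le\sigma_1$,
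$$\frac{\sum_{j\ge2}\sigma_j^2}{\|W\|_{\rm F}^2}\le1-\frac{\|w\|^2}{\|W\|_{\rm F}^2}\le C\rho\,\pi_0 .$$

Let $k=\langle w,\bar\mu\rangle/\|w\|$. Then $\Phi(-k\sqrt{\rho/s})\le C\pi_0<\frac12$, so $k>0$. The function $\Phi(-x)e^{x^2/2}$ is decreasing, which gives $e^{(1-k^2)\rho/(2s)}\le C$. Thus $1-k^2\le C/\rho$, and
$$T(W)\ge k^2\|w\|^2/\|W\|_{\rm F}^2\ge1-C/\rho.\qquad∎$$

### A.5 Proof of Theorem 3.4

In this proof, constants may also depend on $\tau$, $B$ and $K$.

**Step 1: independent batches.** Permute the data uniformly at random, form $m=\lfloor N/B\rfloor\ge p$ disjoint batches, and draw their views. These batches are i.i.d. Let $\widehat{\mathbb E}$ be the average over them. Then $\mathcal L_N(M)$ is the conditional expectation of $\widehat{\mathbb E}F(\Gamma(M))$ given the data. By Jensen's inequality, it is enough to bound
$$\mathbb E\sup_{M\in\mathcal M}\big|(\widehat{\mathbb E}-\mathbb E)F(\Gamma(M))\big| .$$

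**Step 2: Lipschitz functions of the Gram matrix.** We have
$$\Gamma(M)_{ab}=y_ay_b\big[q(M)+\sqrt s\langle M\mu,g_a+g_b\rangle+s\langle M,g_ag_b^\top\rangle\big],$$
and $q(M)$, $\|M\mu\|$ and $\operatorname{tr}M$ are all at most one.

Let $\varsigma_i$ be independent signs, with $i$ indexing the batches. Bernstein's inequality and a union bound over pairs from a $\frac14$-net of the sphere give
$$\mathbb E\Big\|\frac1m\sum_i\varsigma_i\,g_a^{(i)}g_b^{(i)\top}\Big\|_{\rm op}\le C\sqrt{p/m}.$$
The constant and linear terms obey the same bound by a second-moment estimate. So each entry of $\Gamma(M)$ has Rademacher complexity at most $C\sqrt{p/m}$ over $\mathcal M$.

The contraction inequality of Maurer (2016) states that, for an $L$-Lipschitz function $\varphi$ on Euclidean space and vectors $V_i(M)$,
$$\mathbb E\sup_M\sum_i\varsigma_i\varphi(V_i(M))\le\sqrt2L\,\mathbb E\sup_M\sum_{i,j}\varsigma_{ij}V_i(M)_j .$$
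Combining it with symmetrization, applied to $\pm\varphi$, gives
$$\mathbb E\sup_M\big|(\widehat{\mathbb E}-\mathbb E)\varphi(\Gamma(M))\big|\le C(L+\|\varphi\|_\infty)\sqrt{p/m} \tag{11}$$
for every bounded $\varphi$ that is $L$-Lipschitz on the positive semidefinite cone.

**Step 3: truncation.** For $t\in(0,1]$, let $F_t$ be $F$ with each diagonal entry $\Gamma_{aa}$ replaced by $\max\{\Gamma_{aa},t\}$. Let $\psi_t(x)=\min\{1,(2-x/t)_+\}$. Both $F_t$ and $\psi_t(\Gamma_{aa})$ are bounded and $C/t$-Lipschitz on the cone, and
$$|F-F_t|\le C\sum_a\psi_t(\Gamma_{aa}).$$
Carbery and Wright (2001) show that $\mathbb P(|Y|\le t\|Y\|_{L^2})\le C\sqrt t$ for every nonzero quadratic polynomial $Y$ in Gaussian variables. Since $\mathbb E\Gamma(M)_{aa}=1$, this gives $\mathbb E\psi_t(\Gamma(M)_{aa})\le C\sqrt t$, uniformly in $M$.

Applying (11) to $F_t$ and to $\psi_t$ bounds the quantity in Step 1 by $C(\sqrt t+t^{-1}\sqrt{p/m})$. The choice $t=(p/m)^{1/3}$ proves the first claim.

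**Step 4: minimizers.** The loss $\mathcal L_N$ is continuous on $\mathcal M$, so it has a minimizer, and $\mathcal L(\widehat W)\le\min\mathcal L+o_{\mathbb P}(1)$.

If $\tau<\tau^*$, choose $\varepsilon$ so that Theorem 3.2(1) applies, and use Lemma A.3.

If $\tau\ge\tau^*$, then $\Lambda$ decreases strictly on $[0,1]$. Proposition 3.3 and (10) give $Q\to1$ in probability. In Lemma A.4 we have $|\langle w,\mu\rangle|\le1$, so its first bound forces $\|w\|\to0$. Its second bound then gives $1-q(\widehat W)=s\|\widehat W\|_{\rm F}^2\to0$ for the normalized minimizer. ∎

### A.6 Proof of Proposition 3.5

The second derivative of $\mathcal L^{\rm mod}$ in a symmetric direction $\Delta\ne0$ is the variance of $(h-h^-)^\top\Delta(h-h^-)/(2\tau)$ under a tilted law with positive density. It is therefore positive. So the minimizer over $\mathcal M$ is unique, and by invariance it has the form
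$$M=\frac\tau{2s}(aP_\mu+a'P_\mu^\perp),\qquad a,a'\ge0,\qquad (1+r\rho)a+(p-1)a'=2/\tau .$$
Gaussian integration, as in Proposition 4.1 of GMZ, gives
$$2\mathcal L^{\rm mod}=(1-r)\big(a+(p-1)a'\big)-\log(1+a)-(p-1)\log(1+a')+2\log\frac{1+e^{-r\rho a/(1+a)}}2 .$$
Put $\theta=1/(1+a)$ and $\theta'=1/(1+a')$. The derivative in $a$ along the constraint is strictly increasing and equals
$$(1+r\rho)\theta'-\theta-r\rho\big(1-r+\Psi(\theta)\big).$$
We evaluate it at three points.

- At $a=0$ it is negative, since $\Psi(1)=1$. So the minimizer has $a>0$.
- At $a'=0$ it equals $1-\theta_1+r\rho(r-\Psi(\theta_1))$. The minimizer has $a'=0$ exactly when this is at most zero.
- At $a=a'$ it equals $-r\rho(1-r-\theta_p+\Psi(\theta_p))$. At the minimizer, $a-a'$ has the opposite sign. ∎

## B Proofs for Section 4

### B.1 Proof of Theorem 4.1

Choose orthonormal coordinates with first axis $\bar\mu$. Write $X=[\xi,Z]$ and $W_\eta\beta=(a,b)\in\mathbb R\times\mathbb R^{p-1}$. With $k=(1+\eta)^{-2}$, problem (4) becomes
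$$\min\ ka^2+\|b\|^2\quad\text{subject to}\quad a\xi+Zb\in\mathcal C . \tag{12}$$
Its solution is unique and nonzero, and its test error is $\Phi\big(-\sqrt\rho\,a/\sqrt{a^2+\|b\|^2}\big)$.

**Step 1: orientation.** The function
$$f(a)=\inf\{\|b\|^2:a\xi+Zb\in\mathcal C\}\in[0,\infty]$$
is convex, and the optimal $a$ minimizes $ka^2+f(a)$. We claim that the optimal $a$ is positive exactly when $f(a_0)<f(0)$ for some $a_0>0$.

Necessity is immediate. Conversely, if such an $a_0$ exists, convexity gives $f\ge f(0)$ on $(-\infty,0]$. Some positive $a$ has $ka^2+f(a)<f(0)$: take $a_0$ if $f(0)=\infty$, and a small multiple of $a_0$ otherwise. This proves the claim.

The criterion does not involve $k$, and the same argument applies to the negative sign. This proves part 1.

**Step 2: monotonicity.** Let $\eta_1<\eta_2$, so that $k_1>k_2$. Let $(a_1,b_1)$ and $(a_2,b_2)$ be the solutions. By Step 1, $a_1,a_2>0$. If the solutions differ, then
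$$k_1a_1^2+\|b_1\|^2<k_1a_2^2+\|b_2\|^2,\qquad k_2a_2^2+\|b_2\|^2<k_2a_1^2+\|b_1\|^2 .$$
Adding the two inequalities gives $a_2>a_1$. The second then gives $\|b_2\|<\|b_1\|$. Hence $\mathrm{Err}(\eta_2)<\mathrm{Err}(\eta_1)$.

If the solutions coincide, the errors are equal. The feasible set is invariant under translation by $\ker X$, so in that case both $(k_1a_1,b_1)$ and $(k_2a_1,b_1)$ are orthogonal to $\ker X$. Subtracting shows that $\mu$ lies in the row space of $X$. This proves part 2.

**Step 3: the optimal $a$ is almost surely nonzero.** Now let the data be random. Then $Z$ is standard Gaussian and independent of $\xi\sim\mathcal N(\sqrt\rho\,\mathbf 1,I_n)$. Take $\eta=0$.

If $X$ were a centered standard Gaussian matrix, rotation invariance would make the direction of the solution uniform on the event of feasibility. The event that (12) is feasible with $a=0$ would then have probability zero. By absolute continuity, it has probability zero under the true law too.

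**Step 4: a certificate depending only on $Z$.** We may assume $\mathcal C\neq\varnothing$. Put $\bar z=Z^\top\mathbf 1/n$. We construct a probability vector $\lambda$, depending only on $Z$, such that
$$\|Z^\top\lambda\|\le\|\bar z\|,\qquad a\,\lambda^\top\xi\ge0\ \text{ whenever (12) has solution }(a,b). \tag{13}$$
Since $\mathcal C$ is closed under increasing coordinates, it has nonempty interior. For the same reason, any linear functional that is bounded below on $\mathcal C$ has nonnegative coefficients. We scale such functionals to have coefficient sum one.

*Case 1: the range of $Z$ misses $\mathcal C$.* Separating the two sets gives $\lambda$ with $Z^\top\lambda=0$ and $\lambda^\top v\ge0$ on $\mathcal C$. This implies (13).

*Case 2: the range of $Z$ meets $\mathcal C$.* Let $b_0\ne0$ be the shortest vector with $Zb_0\in\mathcal C$. The set $\{Zb:\|b\|\le\|b_0\|\}$ misses the interior of $\mathcal C$, since otherwise rescaling would give a shorter vector. Separation gives $\lambda$ with
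$$\lambda^\top v\ge\|b_0\|\,\|Z^\top\lambda\|\quad\text{for all }v\in\mathcal C .$$
Averaging $Zb_0$ over permutations shows that $(\bar z^\top b_0)\mathbf 1\in\mathcal C$. Using this point as $v$ gives $\|Z^\top\lambda\|\le\|\bar z\|$. The solution of (12) has $\|b\|\le\|b_0\|$, because $(0,b_0)$ is feasible. Taking $v=a\xi+Zb$ then gives $a\,\lambda^\top\xi\ge0$.

**Step 5: the probability bound.** By (13), $a<0$ forces $\lambda^\top\xi\le0$. Given $Z$, this has probability $\Phi(-\sqrt\rho/\|\lambda\|)$, which is at most $\Phi(-\sqrt\rho)$.

For the second bound, put $d=p-1$. Theorem 1 of Raskutti et al. (2010), applied to $Z^\top$, states that with probability at least $1-Ce^{-cd}$,
$$\frac{\|Z^\top v\|}{\sqrt d}\ge\frac{\|v\|}4-9\sqrt{\frac{\log n}d}\,\|v\|_1\quad\text{for all }v\in\mathbb R^n .$$
Also $\|\bar z\|\le2\sqrt{d/n}$ with probability at least $1-e^{-d/2}$. On both events, (13) gives
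$$\|\lambda\|\le\frac8{\sqrt n}+36\sqrt{\frac{\log n}d}.$$
This proves part 3. ∎

### B.2 Proof of Corollary 4.2

Part 1 combines Theorems 3.2(1) and 4.1(2). For $n<p$, almost surely $\mu\notin\operatorname{span}\{x_i\}$, which gives strictness.

For part 2, let $\eta$ be either $0$ or $\eta^*$, and put $j=(1+\eta)^2$. In both cases $j\rho/p$ is bounded. For $p\ge n$ the data are almost surely separable, and the max-margin direction is that of the shortest vector in the convex hull of the points $y_iW_\eta x_i$. So $(a,b)$ is a positive multiple of $(j\,\xi^\top\lambda,\ Z^\top\lambda)$, where $\lambda$ minimizes
$$\frac1p\big(j(\xi^\top\lambda)^2+\|Z^\top\lambda\|^2\big)$$
over probability vectors.

With $n$ fixed, $\xi/\sqrt\rho\to\mathbf 1$ and $ZZ^\top/p\to I_n$ in probability. The objective therefore equals $j\rho/p+\|\lambda\|^2+o_{\mathbb P}(1)$, uniformly in $\lambda$. It follows that $\lambda\to\mathbf 1/n$, that $a>0$ with probability tending to one, and that
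$$\frac{\|b\|^2}{a^2}=(1+o_{\mathbb P}(1))\,\frac{p}{n\rho j^2},\qquad \mathrm{Err}(\eta)=\Phi\Big(-\sqrt{\frac{\rho}{1+\|b\|^2/a^2}}\Big).$$
Now substitute $j=1$, and then $j=(1+o(1))\,spq^*/(\rho(1-q^*))$ from Theorem 3.2(1). Since $-\log\Phi(-x)=x^2/2+O(\log(2+x))$ for $x\ge0$, the two exponents follow.

Finally, if $\rho^2/p\to0$, the argument of $\Phi$ tends to zero for $\eta=0$ and to $-\infty$ for $\eta=\eta^*$. ∎
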